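# Trade-off between Samples and Iterations in Compressed Sensing using Matching Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a factor $\log\frac{2k}{t+1}$, how many rows an RIP fulfilling $m\times n$ matrix needs so that Orthogonal Matching Pursuit recovers every $k$-sparse vector in $k+t$ iterations. For $0\le t<k$ and $n\ge k^2$, every such matrix has $m=\Omega\big(\frac{k^2\log n}{(t+1)\log(2k/(t+1))}\big)$, while $\pm1$ matrices with $m=\mathcal O\big(\frac{k^2\log n}{t+1}\big)$ suffice. Hence, an RIP fulfilling design can reach $\mathcal O(k\log n)$ samples only if the pursuit is allowed a number of wrong selections proportional to $k$. The proof uses a rank inequality that holds for all matrices. This inequality also shows that uniform $\ell_1/\ell_1$ recovery of order $s$ with factor $1+\epsilon$, by any decoder, requires $\Omega\big(\frac{s\log(n/s)}{\epsilon^2\log(1/\epsilon)}\big)$ samples, which is optimal up to the factor $\log(1/\epsilon)$.

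## I. Introduction

In compressed sensing, a $k$-sparse vector $x\in\mathbb R^n$ has to be found from $m\ll n$ linear samples $y=Ax$. A sampling matrix is judged by its number of rows and by the simplicity of the reconstruction it permits. The matrix obeys the Restricted Isometry Property (RIP) of order $k$ with constant $\delta<1$ if
$$(1-\delta)\|x\|^2\le\|Ax\|^2\le(1+\delta)\|x\|^2$$
for every $k$-sparse $x$. Random $\pm1$ matrices have this property with $\mathcal O(k\log(n/k))$ rows [3].

Amini and Marvasti [1] constructed deterministic $\pm1$ matrices from BCH codes and combined them with the binary matrices of DeVore [2]. The coherence of these matrices (the largest absolute inner product of two distinct unit columns) can be made smaller than $\frac1{2k-1}$. Matching pursuit then never selects a wrong location, and Orthogonal Matching Pursuit (OMP) ends after $k$ iterations [1], [4]. However, these matrices have at least on the order of $k^2$ rows, and [1] closes by noting that the size of random matrices has not been reached. We ask whether a better design could reach that size and still keep the pursuit free, or nearly free, of wrong selections.

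The known guarantees for OMP concern mainly two regimes. For exactly $k$ iterations, an RIP constant of order $k^{-1/2}$ is sufficient [5], which random matrices attain with $\mathcal O(k^2\log n)$ rows. This order of the constant cannot be relaxed for all matrices [6], and random Fourier samples fail on some input when $m$ is below about $k^{3/2}$ [7]. With many more iterations, fewer rows suffice [8]. A fixed RIP constant is enough for $30k$ iterations [9], and even for $\lceil2.8k\rceil$ iterations [10]. For random rather than arbitrary inputs, $(1+\epsilon)k$ iterations suffice [11]. The negative results above concern particular matrices or ensembles and allow no extra iteration, so they do not limit what a designer can achieve.

In this paper we treat the whole range between $k$ and $2k$ iterations. Let $m^*$ be the least number of rows of a matrix with $n\ge k^2$ unit columns which obeys RIP of order $k$ with constant $1/2$, and on which OMP recovers all $k$-sparse vectors in $k+t$ iterations. For $k\ge4$ and $0\le t<k$, we prove
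$$c\,\frac{k^2}{t+1}\cdot\frac{\log n}{\log\frac{2k}{t+1}}\;\le\; m^*\;\le\; C\,\frac{k^2}{t+1}\,\log n. \tag{1}$$
The lower bound holds for every fixed RIP constant below $1$. Over most of the range of $t$, a version without the factor $\log n$ needs only that sets of $\mathcal O(t+1)$ columns be well conditioned. A trade-off of the same shape is known in group testing with $t$ false positives [12], where the arguments are combinatorial.

The main step is to convert a null vector with $2t+2$ large entries into a $k$-sparse input that misleads OMP more than $t$ times. We then show that every matrix with few rows has such a null vector. The latter fact applies to other decoders too. For uniform $\ell_1/\ell_1$ recovery of order $s$ with factor $1+\epsilon$, it is known that $\mathcal O(s\epsilon^{-2}\log(n/s))$ samples suffice [13]. The best earlier lower bound we know is $\Omega(s\epsilon^{-2}+s\epsilon^{-1}\log(\epsilon n/s))$, due to Nelson, Nguyen and Woodruff [14]. We reduce this gap to a factor $\log(1/\epsilon)$.

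Section II relates the null space to the number of samples. Section III derives the lower bounds for OMP, and Section IV proves the upper bound with $\pm1$ matrices. Section V concludes the paper. A sparsification lemma is proved in the Appendix.

## II. Number of Samples via the Null Space

All matrices are real, and $a_1,\dots,a_n$ denote the columns of $A$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $z^*_s$ for the $s$-th largest magnitude among the entries of $z$. The vector $z_T$ agrees with $z$ on $T$ and is zero elsewhere, while $A_T$ is the submatrix with columns in $T$. Logarithms are natural, and $c,C$ denote positive absolute constants.

For $s=1$, the following theorem is the dual form of Alon's bound on the rank of perturbed identity matrices [15]. We use his method of taking entrywise powers and comparing the trace with the Frobenius norm. The factor $s$ is gained by indexing the matrix by sets of columns, while keeping each entry a polynomial in a single vector of $\mathbb R^m$.

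**Theorem 1.** *Let $s$ be a positive integer, $0<\epsilon\le\frac1{100}$ and $n\ge s/\epsilon^2$. Suppose that an $m\times n$ matrix $A$ satisfies*
$$s\,z^*_s\le\epsilon\|z\|_1\qquad\text{whenever } Az=0. \tag{2}$$
*Then*
$$m\ge10^{-5}\,\frac{s}{\epsilon^2}\cdot\frac{\log(n/s)}{\log(1/\epsilon)}.$$

**Proof.** Define
$$p=\Big\lfloor\frac{\log(n/s)}{2\log(1/\epsilon)}\Big\rfloor\ge1,\qquad \nu=\lfloor s\epsilon^{-2p}\rfloor\le n,\qquad r=\lceil s/2\rceil .$$
Deleting columns preserves (2), so we keep only $\nu$ of them.

We first dualize (2). Fix a set $J$ of $2s$ indices. Let $\mathcal L$ be the set of vectors $\lambda$ supported on $J$ whose entries lie in $[0,1]$ and sum to $s$. Given a null vector $z$, the indicator $\lambda$ of its $s$ smallest magnitudes within $J$ satisfies $\langle\lambda,z\rangle\le s z^*_s\le\epsilon\|z\|_1$. Apply the minimax theorem to $\mathcal L$ and the $\ell_1$ unit ball of the null space. It gives a single $\lambda\in\mathcal L$ with $\langle\lambda,z\rangle\le\epsilon\|z\|_1$ for all null vectors $z$. By duality, there is $u\in\mathbb R^m$ with
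$$\|A^Tu-\lambda\|_\infty\le\epsilon .$$
The entries of $\lambda$ below $1/4$ sum to less than $s/2$, so at least $r$ entries are at least $1/4$. Hence $J$ contains an $r$-element set $I$ for which
$$\langle u,a_i\rangle\ge\tfrac15\quad(i\in I),\qquad \sum_{i=1}^{\nu}\langle u,a_i\rangle^{2p}\le 3s\,(1.01)^{2p}. \tag{3}$$
The second inequality holds because the sum is at most $2s(1+\epsilon)^{2p}+\nu\epsilon^{2p}$.

Call an $r$-element set $I$ *good* if some vector $u=u_I$ satisfies (3), and let $N$ be the number of good sets. Every $2s$-element set contains a good set. Double counting therefore gives
$$N\ge\binom{\nu}{r}\Big/\binom{2s}{r}\ge\Big(\frac{\nu}{2s}\Big)^r\ge\Big(\frac{\epsilon^{-2p}}4\Big)^r .$$

Now form the $N\times N$ matrix, indexed by good sets, with entries
$$M_{I,I'}=\prod_{i\in I'}\langle u_I,a_i\rangle^{p}.$$
Each column lists the values, at the points $u_I$, of a polynomial of degree $rp$ in $m$ variables. Thus
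$$\operatorname{rank}M\le\binom{m+rp}{rp}\le\Big(e\Big(1+\frac m{rp}\Big)\Big)^{rp}. \tag{4}$$
By (3), the diagonal entries are at least $5^{-rp}$. Using $r!\ge(r/e)^r$ and $s\le2r$, each row satisfies
$$\sum_{I'}M_{I,I'}^2\le\frac1{r!}\Big(\sum_i\langle u_I,a_i\rangle^{2p}\Big)^r\le(6e)^r(1.01)^{2rp}.$$
Every real square matrix obeys $(\operatorname{tr}M)^2\le\operatorname{rank}M\cdot\|M\|_F^2$. Consequently,
$$\operatorname{rank}M\ge\frac{N\,25^{-rp}}{(6e)^r(1.01)^{2rp}}\ge\Big(\frac{\epsilon^{-2}}{1700}\Big)^{rp}. \tag{5}$$
Combining (4) and (5), we get $1+\frac m{rp}\ge\epsilon^{-2}/5000$. Since $\epsilon^{-2}\ge10^4$, this implies $m\ge10^{-4}rp\,\epsilon^{-2}$. Finally, $rp\ge\frac{s\log(n/s)}{8\log(1/\epsilon)}$. $\square$

Let $\sigma_s(x)$ be the $\ell_1$ distance from $x$ to the set of $s$-sparse vectors.

**Corollary 1.** *Let $s,\epsilon,n$ be as in Theorem 1. Suppose that a matrix $A$ and an arbitrary decoder $\Delta$ satisfy $\|x-\Delta(Ax)\|_1\le(1+\epsilon)\sigma_s(x)$ for all $x\in\mathbb R^n$. Then $m$ obeys the lower bound of Theorem 1.*

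**Proof.** The input $x=0$ shows that $\Delta(0)=0$. A null vector $z$ therefore satisfies $\|z\|_1\le(1+\epsilon)\sigma_s(z)$. Hence $sz^*_s\le\|z\|_1-\sigma_s(z)\le\epsilon\|z\|_1$, which is (2). $\square$

## III. Matching Pursuit with Few Wrong Selections

From now on the columns of $A$ have unit norm, $k\ge4$, $0\le t<k$ and $n\ge4k$. Let $P_T^\perp$ be the projection onto the orthogonal complement of the span of $A_T$.

OMP starts with $T_0=\emptyset$. After $p$ iterations it computes
$$r_p=P_{T_p}^\perp y,\qquad \gamma_p=\|A^Tr_p\|_\infty .$$
If $r_p=0$, it stops and returns the coefficients of $y$ on the selected columns. Otherwise $\gamma_p>0$, and $T_{p+1}$ is formed by adding an index that attains $\gamma_p$.

We say that $A$ is *$(k,t)$-greedy* if, for every $k$-sparse $x$, some way of breaking ties makes OMP return $x$ from $y=Ax$ within $k+t$ iterations. If $x$ has exactly $k$ nonzero entries, such a run selects at most $t$ wrong locations.

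### A. Two lemmas

The first lemma replaces any vector by a sparse one whose samples have almost the same inner products with all columns. The error is of order $1/k$, whereas independent sampling of the entries gives only $1/\sqrt k$ in general.

Put $\Lambda=1$ if $\|Ax\|^2\le2\|x\|^2$ for all $k$-sparse $x$, and $\Lambda=\sqrt{\log n}$ otherwise.

**Lemma 1.** *There is an absolute constant $C_0\ge1$ with the following property. For every $z\in\mathbb R^n$, there is a $k$-sparse $x$, supported within the support of $z$, such that*
$$\|A^TA(x-z)\|_\infty\le C_0\Lambda\,\|z\|_1/k .$$

The proof is in the Appendix. The second lemma counts iterations. It plays the role of the induction over groups of coefficients in [9], [10]. We write $(v)_+=\max(v,0)$.

**Lemma 2.** *Let $\gamma_1,\dots,\gamma_N$, $b_1,\dots,b_s$, $B$, $\alpha$ and $\beta$ be positive. Suppose that for every $p$,*
$$\sum_{q\ge p}\gamma_q^2\le B\sum_{j=1}^s(\beta\gamma_pb_j-\alpha b_j^2)_+ .$$
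*Then $N\le B\beta^2s/\alpha$.*

**Proof.** Fix $\gamma>0$ and apply the hypothesis to the first $p$ with $\gamma_p\le\gamma$, if there is one. In either case,
$$\sum_{q:\,\gamma_q\le\gamma}\gamma_q^2\le B\sum_{j=1}^s(\beta\gamma b_j-\alpha b_j^2)_+ .$$
Multiply by $2\gamma^{-3}$ and integrate over $\gamma>0$. Each index $q$ contributes $1$ on the left, and each index $j$ contributes $B\beta^2/\alpha$ on the right. $\square$

### B. From null vectors to wrong selections

A null vector shows that a combination of a few columns can also be written using the other columns. After sparsifying the second expression, we obtain a valid input on which OMP is drawn to the first group of columns.

**Theorem 2.** *Let $s=2(t+1)$ and $0<\alpha\le1$. Suppose that $A$ is $(k,t)$-greedy and*
$$\|Ax\|^2\ge\alpha\|x\|^2\quad\text{for all } x \text{ with at most } 18s/\alpha \text{ nonzero entries}. \tag{6}$$
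*Then every null vector $z$ of $A$ satisfies $z^*_s\le18C_0\alpha^{-3/2}\Lambda\|z\|_1/k$.*

**Proof.** Suppose that a null vector $z$ violates the claim, and scale it so that $z^*_s=1$. Let $J$ index its $s$ largest magnitudes, and put
$$w=-Az_J=Az_{J^c},\qquad \eta=\alpha^{3/2}/18 .$$
By Lemma 1 applied to $z_{J^c}$, there is a $k$-sparse $x$ which vanishes on $J$ and satisfies
$$y=Ax=w+e,\qquad\|A^Te\|_\infty<\eta .$$
The inequality is strict and $n\ge k+s$. After a small perturbation, we may therefore assume that $x$ has exactly $k$ nonzero entries, all outside $J$.

Consider a run of OMP that returns $x$ within $k+t$ iterations. It selects at most $t$ indices of $J$. Thus $R_p=J\setminus T_p$ always has at least $s/2$ elements.

Let $N$ be the smaller of $\lfloor16s/\alpha\rfloor+1$ and the length of the run. The set $U=T_N\cup J$ has at most $18s/\alpha$ elements. Let $Q$ be the orthogonal projection onto the span of $A_U$. By (6),
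$$\|Qe\|\le\frac{\|A_U^Te\|}{\sqrt\alpha}\le\eta\sqrt{\frac{|U|}\alpha}\le\frac13\sqrt{\frac{\alpha s}2}.$$
For $p\le N$, define $w_p=P_{T_p}^\perp w$. This is a combination of columns in $U$ whose coefficients on $R_p$ are those of $-z$. Again by (6),
$$\|w_p\|^2\ge\alpha\|z_{R_p}\|^2\ge\alpha s/2. \tag{7}$$
Since $Qr_p=w_p+P_{T_p}^\perp Qe$, it follows that
$$\|Qr_p-w_p\|\le\tfrac13\|w_p\|. \tag{8}$$
In particular $r_N\ne0$. The run has not ended at time $N$, and so $N>16s/\alpha$.

We now derive the opposite inequality. By (8) and the orthogonality of $r_p$ to the selected columns,
$$\tfrac23\|w_p\|^2\le\langle r_p,w_p\rangle=-\langle r_p,Az_{R_p}\rangle\le\gamma_p\|z_{R_p}\|_1 .$$
Together with (7), this gives
$$\|w_p\|^2=2\|w_p\|^2-\|w_p\|^2\le3\gamma_p\|z_{R_p}\|_1-\alpha\|z_{R_p}\|^2. \tag{9}$$
For $p<N$, the vector $r_p-r_{p+1}$ is the projection of $r_p$ onto the span of $A_{T_{p+1}}$. It lies in the range of $Q$, is orthogonal to $r_{p+1}$, and has norm at least $\gamma_p$. Hence $\|Qr_p\|^2-\|Qr_{p+1}\|^2\ge\gamma_p^2$. Summing, and using (8) and (9), we obtain
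$$\sum_{q=p}^{N-1}\gamma_q^2\le\|Qr_p\|^2\le\frac{16}9\sum_{j\in J}\big(3\gamma_p|z_j|-\alpha z_j^2\big)_+ .$$
Lemma 2 yields $N\le16s/\alpha$, a contradiction. $\square$

### C. The required number of samples

**Theorem 3.** *Let $A$ be a $(k,t)$-greedy $m\times n$ matrix with $n\ge k^2$.*

*1) If $A$ obeys RIP of order $k$ with constant $\delta<1$, then, with $c_\delta>0$ depending only on $\delta$,*
$$m\ge c_\delta\,\frac{k^2}{t+1}\cdot\frac{\log n}{\log\frac{2k}{t+1}} .$$

*2) If $A$ is only assumed to satisfy (6), and $t+1\le c\,\alpha^{3/2}k/\sqrt{\log n}$, then*
$$m\ge c\,\alpha^3\,\frac{k^2}{(t+1)\log\frac{2k}{t+1}} .$$

**Proof.** Put $s=2(t+1)$, take $\alpha=1-\delta$ in the first part, and let
$$\epsilon=18C_0\alpha^{-3/2}\Lambda s/k .$$

Suppose first that $\epsilon\le1/100$. Then $18s/\alpha\le k$, so (6) holds in both parts. Theorem 2 now gives (2). We also have
$$s/\epsilon^2\le k^2\le n,\qquad \log(n/s)\ge\tfrac12\log n,\qquad \log(1/\epsilon)\le\log\tfrac{2k}{t+1}.$$
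Thus Theorem 1 implies
$$m\ge\frac{c\,\alpha^3}{\Lambda^2}\cdot\frac{k^2}{t+1}\cdot\frac{\log n}{\log\frac{2k}{t+1}} .$$
In the first part $\Lambda=1$. In the second part $\Lambda^2\le\log n$, and the restriction on $t$ ensures $\epsilon\le1/100$.

It remains to treat the first part when $\epsilon>1/100$. Here $k/(t+1)$ is bounded in terms of $\delta$, and we need only the standard bound $m\ge c_\delta k\log n$. We recall its proof. With $h=\lfloor k/2\rfloor$, there are at least $(n/4h)^{h/2}\ge n^{h/8}$ sets of $h$ indices whose pairwise intersections have fewer than $h/2$ elements [16, Lemma 10.12]. The corresponding sums of columns have norms at most $\sqrt{2h}$ and mutual distances at least $\sqrt{\alpha h}$. Comparing volumes gives $n^{h/8}\le(1+2\sqrt{2/\alpha})^m$. $\square$

The first part shows that if $m=\mathcal O(k\log n)$ and $\delta$ is fixed, then $t+1=\Omega(k)$. The second part does not require RIP of order $k$. For example, by the Gershgorin circle theorem, (6) holds with $\alpha=1/2$ whenever the coherence is at most $\frac1{144(t+1)}$.

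## IV. Matrices with $\pm1$ Elements

We now prove the upper bound in (1). Instead of using only the RIP constant, we bound the inner products at all the wrong selections together.

**Theorem 4.** *Let $m\ge C\frac{k^2\log n}{t+1}$ for a sufficiently large absolute constant $C$. Let the entries of $A$ be independent and uniform in $\{\pm1/\sqrt m\}$. With probability at least $1-2n^{-k}$, the matrix obeys RIP of order $2k$ with constant $1/2$, and OMP recovers every $k$-sparse vector within $k+t$ iterations, however ties are broken.*

**Proof.** Since $m\ge Ck\log n$, the RIP assertion fails with probability at most $n^{-k}$ [3].

A *pattern* consists of a nonempty set $S$ of at most $k$ indices and a sequence of distinct indices with exactly $t+1$ terms $j_1,\dots,j_{t+1}$ outside $S$. There are at most $(n+1)^{3k}\le n^{4k}$ patterns. For a given pattern, let $U_q$ be the set of terms preceding $j_q$. Let $H$ be the $(t+1)\times|S|$ matrix whose $q$-th row is
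$$a_{j_q}^TP_{U_q}^\perp A_S .$$

We first bound $\|H\|$ for all patterns. Fix a pattern and a unit vector $v$, and condition on $A_S$. If $A_Sv=0$, then $Hv=0$. Otherwise, note that $P_{U_q}^\perp A_Sv$ has norm at most $\|A_Sv\|$ and is determined by $A_S,a_{j_1},\dots,a_{j_{q-1}}$. The column $a_{j_q}$ is independent of these. The even moments of a Rademacher sum are at most those of a Gaussian with the same variance. Successive conditioning therefore gives
$$\mathbb E\exp\Big(\frac{m\|Hv\|^2}{4\|A_Sv\|^2}\Big)\le2^{(t+1)/2}\le2^k .$$
Hence, except with probability $2^kn^{-6k}$,
$$\|Hv\|^2\le\frac{24k\log n}m\,\|A_Sv\|^2 .$$
Take a union bound over all patterns and over a $\frac12$-net of the unit sphere with at most $5^k$ points. The total failure probability is at most $10^kn^{-2k}\le n^{-k}$. When the RIP also holds, every pattern satisfies
$$\|H\|^2\le144\,k\log n/m. \tag{10}$$

Now suppose that a run on a $k$-sparse vector $x$ with support $S$ makes $t+1$ wrong selections. Its selections up to that time define a pattern. Put $R_q=S\setminus U_q$. Let $\rho_q=P_{U_q}^\perp Ax$ be the residual just before $j_q$ is selected, and let $g_q=\|A^T\rho_q\|_\infty$. The RIP gives
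$$\tfrac12\|x_{R_q}\|^2\le\|\rho_q\|^2=\langle\rho_q,Ax_{R_q}\rangle\le g_q\|x_{R_q}\|_1 .$$
Thus $\|x_{R_q}\|^2\le4g_q\|x_{R_q}\|_1-\|x_{R_q}\|^2$.

For $l\ge q$, the projection $P_{U_l}^\perp$ annihilates the columns in $U_q$. Regarding $x_{R_q}$ as a vector indexed by $S$, we get $g_l=|(Hx_{R_q})_l|$. Consequently,
$$\sum_{l\ge q}g_l^2\le\|H\|^2\|x_{R_q}\|^2\le\|H\|^2\sum_{i\in S}\big(4g_q|x_i|-x_i^2\big)_+ .$$
Lemma 2 and (10) imply $t+1\le16k\|H\|^2\le2304\,k^2\log n/m$. This is impossible when $C>2304$.

Every run therefore makes at most $t$ wrong selections. No index is selected twice, so the residual vanishes within $k+t$ iterations. The output equals $x$, because any $2k$ columns are linearly independent. $\square$

The logarithm in the denominator of (1) cannot be removed for all parameters. For $t=0$ and $n$ a fixed power of $k$, DeVore's matrices [2] have coherence below $\frac1{2k-1}$ with $m=\mathcal O(k^2)$. In that case the lower bound is attained up to a constant factor.

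## V. Conclusion

For RIP fulfilling matrices, the number of samples needed by OMP is inversely proportional to the number of extra iterations plus one, up to the factor $\log\frac{2k}{t+1}$. A number of rows quadratic in $k$, as in [1] and [2], is thus necessary for a pursuit that makes only boundedly many wrong selections. With $(1+\epsilon)k$ iterations, where $1/k\le\epsilon<1$, the required number of samples is $\epsilon^{-1}k\log n$ up to a factor $\mathcal O(\log(2/\epsilon))$. The underlying rank inequality determines the sample complexity of uniform $\ell_1/\ell_1$ recovery to the same accuracy, for all matrices and decoders.

Three questions are not settled here. The logarithmic gap in (1) remains. The lower bounds for OMP, unlike Theorem 1 and Corollary 1, assume RIP or the local condition (6), and we have not proved them for arbitrarily ill-conditioned matrices. Finally, the matrices of Theorem 4 are random, and we give no deterministic construction attaining the whole trade-off.

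## Appendix: Proof of Lemma 1

We use the standard technique of shrinking a support by repeated colorings of small discrepancy. Let $\mathcal G$ denote the standard Gaussian measure. We need two published results.

- **Banaszczyk's theorem [17].** If a closed convex set $K$ has $\mathcal G(K)\ge1/2$ and $\|v_i\|\le1/5$ for all $i$, then $\sum_i\chi_iv_i\in K$ for some signs $\chi_i=\pm1$.
- **The Khatri–Šidák inequality [18], [19].** If $K$ is a symmetric convex set and $L$ is a symmetric slab, then $\mathcal G(K\cap L)\ge\mathcal G(K)\mathcal G(L)$.

Since $\|A^TAz\|_\infty\le\|z\|_1$, we may take $x=0$ when $k\le12800$. Assume that $k$ is larger, and let $Z$ be the $\ell_1$ norm of the initial vector.

Suppose that the current vector $z$ has $\nu>k$ nonzero entries and $\|z\|_1\le Z$. Let $I$ index the $d=\lceil\nu/2\rceil$ smallest nonzero magnitudes. Then $d>k/2$ and $|z_i|\le\theta:=Z/d$ on $I$. We claim that there is $\chi\in\{0,\pm1\}^I$, taking each of the values $+1$ and $-1$ at least $d/10$ times, such that
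$$\Big\|A^T\sum_{i\in I}\chi_iz_ia_i\Big\|_\infty\le\frac{120\,\Lambda Z}{\sqrt{dk}}. \tag{11}$$

Assume the claim. Change the sign of $\chi$ if necessary so that $\sum_i\chi_i|z_i|\le0$, and replace $z_i$ by $(1+\chi_i)z_i$ on $I$. The $\ell_1$ norm does not increase, and the support has size at most $19\nu/20$. Repeat until at most $k$ nonzero entries remain. The errors (11) are dominated by a geometric series with sum $\mathcal O(\Lambda Z/k)$, which proves the lemma. We prove the claim in two cases.

**1) The case $\Lambda=\sqrt{\log n}$.** Apply Banaszczyk's theorem to the vectors $\frac1{5\sqrt2}(z_ia_i/\theta,\,1)\in\mathbb R^{m+1}$ and the set
$$\big\{(y,\xi):\ \|A^Ty\|_\infty\le2\sqrt{\log n},\ |\xi|\le2\big\}.$$
The complement of this set has measure at most $1/n+e^{-2}<1/2$. We obtain signs with $|\sum_i\chi_i|\le15$ for which the left side of (11) is at most $15\theta\sqrt{\log n}$. Since $d>k/2$, the claim follows.

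**2) The case $\Lambda=1$.** We use the partial coloring method of Gluskin [20] and Giannopoulos [21]. The upper RIP bound will replace the union bound over the $n$ columns.

Put $b=2Z/\sqrt{dk}$, and let $Y$ be the $m\times d$ matrix with columns $z_ia_i/b$. Then $\|Y\|_F^2\le k/4$. Splitting $I$ into groups of at most $k$ indices gives $\|A_I\|^2\le2\lceil d/k\rceil\le4d/k$, so $\|Y\|\le1$. By Markov's inequality, the set
$$E=\{g\in\mathbb R^d:\ \|Yg\|\le\sqrt k\}$$
has measure at least $3/4$.

For $1\le h\le n$ and $\tau\ge5$, define
$$v_h=Y^Ta_h,\qquad F_h(\tau)=\max\Big\{\langle g,v_h\rangle:\ \frac{\|Yg\|^2}k+\frac{\|g\|^2}{\tau^2}\le1\Big\}.$$
The function $F_h$ is continuous, and $F_h(5)\le5$ because $\|v_h\|\le1$. Call $h$ *active* if $F_h(\tau_h)=5$ for some $\tau_h\ge5$, and fix such a $\tau_h$. For the other indices put $\tau_h=n$. In both cases $F_h(\tau_h)\le5$. Representing the functional $\langle g,v_h\rangle$ on the image of $g\mapsto(Yg/\sqrt k,\,g/\tau_h)$, we obtain
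$$v_h=\frac{Y^Tp_h}{\sqrt k}+\frac{q_h}{\tau_h},\qquad\|p_h\|\le5,\quad\|q_h\|\le5. \tag{12}$$

We next show that few of the numbers $\tau_h$ are small. For active $h$, let $g_h$ attain $F_h(\tau_h)$. The set $D_h=E\cap\{g:\langle g,v_h\rangle\ge0\}$ has measure at least $3/8$. A Gaussian change of measure and the Cauchy–Schwarz inequality give
$$\mathcal G(g_h+D_h)\ge\mathcal G(D_h)^2e^{-\|g_h\|^2}\ge\tfrac18e^{-\tau_h^2}.$$
Every $g\in g_h+D_h$ satisfies $\langle Yg,a_h\rangle\ge5$ and $\|Yg\|\le2\sqrt k$. No point lies in $k$ of these sets, since the upper RIP bound would then give $25k\le2\|Yg\|^2\le8k$. Their measures thus sum to at most $k$. Including the inactive indices, we find
$$\sum_{h=1}^ne^{-\tau_h^2}\le8k+ne^{-n^2}\le18d. \tag{13}$$

Consider the symmetric convex set
$$K=E\cap\Big\{g:\Big|\sum_ig_i\Big|\le\sqrt d\Big\}\cap\bigcap_{h=1}^n\big\{g:|\langle g,q_h\rangle|\le10\tau_h\big\}.$$
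The complement of the $h$-th slab has measure at most $e^{-2\tau_h^2}\le e^{-25}e^{-\tau_h^2}$. By the Khatri–Šidák inequality and (13),
$$\mathcal G(K)\ge\tfrac38\exp(-36e^{-25}d)\ge e^{-d/16}.$$

Because $K$ is symmetric, each translate $K+\sigma/4$ with $\sigma\in\{\pm1\}^d$ has measure at least $e^{-d/32}\mathcal G(K)$. Some point therefore belongs to at least $2^de^{-3d/32}$ translates. A Hamming ball of radius $d/4$ has at most $2^de^{-d/8}$ points, which is fewer. Hence two intersecting translates have sign vectors $\sigma,\sigma'$ that differ in more than $d/4$ places.

The vector $\chi=(\sigma-\sigma')/2$ lies in $4K$. In particular $|\sum_i\chi_i|\le4\sqrt d$, so each sign occurs at least $d/8-2\sqrt d\ge d/10$ times. Finally, (12) gives $|\langle\chi,v_h\rangle|\le4(5+10)=60$ for every $h$. Multiplying by $b$ yields (11). $\square$
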